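# The Limits of Approximating Energy-Constrained Integral Flows and Weighted-Degree Constrained k-Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study two problems on an $n$-node directed graph in which a node $v$ with battery $b(v)$ pays $w(vu)$ for each packet that it sends to $u$. The first asks for a maximum integral $rs$-flow, and the second for $k$ edge-disjoint $rs$-paths. Nutov (2008) stated a constant approximation ratio for the first, and solved the second with batteries enlarged by a factor of 4. We determine, up to an inverse polynomial term, what polynomial time algorithms can achieve if P ≠ NP. For the second problem, factor 2 is attainable at optimal cost, and factor $2-1/n$ if costs are ignored, while factor $2-n^{-\eta}$ is NP-hard for an absolute constant $\eta>0$. For the first, suppose that a packet takes at most a $\gamma$ fraction of a battery and that batteries may be enlarged by a factor $\beta$, where $0<\gamma\le1\le\beta<1+\gamma$. Then ratio $\beta-\gamma$ is attainable and ratio $\beta-\gamma+n^{-\eta}$ is NP-hard. In particular, the stated constant ratio would imply P = NP. The lower bounds do not use the PCP theorem. They rest on an elementary proof that Minimum Label Path in directed acyclic graphs is NP-hard to approximate within a polynomial factor.

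**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory—Network problems

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

### 1.1 Problem definition and motivation

Network design problems with degree bounds are often hard even as feasibility problems, so algorithms for them are allowed to exceed the bounds. In a sensor network the bounds are batteries, and there is a second option, which is to deliver fewer packets. We ask how much must be conceded on each of these two counts.

Let $G=(V,E)$ be a directed graph on $n$ nodes. We write $\delta(v)$ for the set of edges leaving $v$, and $\delta^{in}(S)$ for the set of edges entering $S$. Flows are integral unless we call them fractional. Weights, costs and batteries are nonnegative. The *energy* of $v$ in a flow $f$ is $\sum_{e\in\delta(v)}f(e)w(e)$. A flow is *$\beta$-feasible* if the energy of every node $v$ is at most $\beta b(v)$, and *feasible* if it is 1-feasible. The same terms apply to subgraphs, with each edge counted once.

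The first problem is due to Bodlaender, Tan, van Dijk and van Leeuwen [3].

**Maximum Integral Flow with Energy Constraints**
*Instance:* A directed graph $G$, weights $w$, batteries $b$, and nodes $r,s$.
*Objective:* Find a feasible $rs$-flow of largest value.

We denote this value by $\mathrm{opt}$, and assume that it is finite. Nutov [14] approached the problem through a second one.

**Weighted-Degree Constrained Min-Cost $k$-Flow**
*Instance:* As above, together with edge-costs $c$ and an integer $k$.
*Objective:* Find a cheapest feasible subgraph that has $k$ edge-disjoint $rs$-paths.

No feasible solution uses an edge $vu$ with $w(vu)>b(v)$. We assume throughout that such edges have been deleted. An instance is *$\gamma$-bounded* if $w(vu)\le\gamma b(v)$ for all edges $vu$, so every instance is 1-bounded.

### 1.2 Our results

The first problem was shown to be APX-hard in [3]. Theorem 1.1 of [14] states that a feasible flow of value $\lfloor\mathrm{opt}/16\rfloor$ can be found in polynomial time. Theorem 1.2 of [14] gives a 4-feasible solution to the second problem, of cost at most the optimum. Our main result limits both statements.

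**THEOREM 1.1.** *There is an absolute constant $\eta>0$ for which the following hold, even on acyclic graphs with equal batteries and at most two nonzero weights.*

*(i) Fix rationals $0<\gamma\le1\le\beta<1+\gamma$. Given a $\gamma$-bounded instance of Maximum Integral Flow with Energy Constraints and an integer $k$, it is NP-hard to distinguish the case $\mathrm{opt}\ge k$ from the case that every $\beta$-feasible flow has value less than $(\beta-\gamma+n^{-\eta})k$.*

*(ii) Given an instance of Weighted-Degree Constrained Min-Cost $k$-Flow with zero costs, it is NP-hard to distinguish the case that it has a feasible solution from the case that it has no $(2-n^{-\eta})$-feasible solution.*

For $\beta=\gamma=1$, part (i) shows that Theorem 1.1 of [14] fails unless P = NP. The gap in its proof is in Lemma 2.3 and Corollary 2.4 there. These assert that a $k$-flow contains a $\lfloor k/16\rfloor$-flow in which every weighted degree drops by a factor of 4. Sixteen internally disjoint paths of length two, with unit weights, are a counterexample. The rounding theorem behind that lemma needs $w(vu)\le b(v)$, and this may fail once the batteries are scaled down.

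We derive Theorem 1.1 from a lower bound for a path problem. A *labeled graph* is a directed acyclic graph $D$ in which each arc has one label from a set $U$. It has two terminals: $a$, which no arc enters, and $z$, which no arc leaves. A set $X\subseteq U$ is *connecting* if some $az$-path has all its labels in $X$.

**Minimum Label Path**
*Instance:* A labeled graph $D$.
*Objective:* Find a smallest connecting set.

We reduce from Exact Cover, which is NP-complete [11]. An instance is a 0/1 matrix $A$, and it is *solvable* if $A\sigma=\mathbf 1$ for some 0/1 vector $\sigma$. By repeating rows and adding zero columns, we may take $A$ to be $\ell\times\ell$, with $\ell$ above any given constant.

**THEOREM 1.2.** *Given $A$ and an integer $q\ge2$, one can construct in time polynomial in $\ell$ and $q$ a labeled graph with $m$ labels such that:*

- *if $A$ is solvable, some connecting set has at most $m/q$ labels;*
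- *otherwise, every connecting set has more than $(1-1/q)m$ labels.*

*Moreover, Minimum Label Path on $N$ nodes is NP-hard to approximate within a factor of $N^{1/16}$.*

The thresholds $\beta-\gamma$ and 2 are attained. The latter is attained in the general setting of Theorem 3.1 of [14]. Here a *ring function* is an integer-valued supermodular function $h$ on the subsets of $V$ that contain $s$, given by an evaluation oracle. A vector $x$ on the edges *covers* $h$ if $x(\delta^{in}(S))\ge h(S)$ for all such $S$. For $k$-flows, $h(S)=k$ if $r\notin S$, and $h(S)=0$ otherwise. Let $\tau^*$ be the minimum of $c\cdot x$ over the polytope

$$P_h=\Big\{x\in[0,1]^E:\ x\text{ covers }h,\quad \sum_{e\in\delta(v)}x(e)w(e)\le b(v)\ \text{ for all }v\in V\Big\}.$$

**THEOREM 1.3.** *The following can be computed in polynomial time.*

*(i) For a $\gamma$-bounded instance and $\beta\ge\gamma$, a $\beta$-feasible flow of value at least $(\beta-\gamma)\,\mathrm{opt}$.*

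*(ii) For a ring function $h$ with $P_h\neq\emptyset$, a 2-feasible subgraph that covers $h$ and costs at most $\tau^*$. Also, with no bound on the cost, a $(2-1/n)$-feasible subgraph that covers $h$.*

Thus, if P ≠ NP, the best factor for $k$-flows without costs is $2-n^{-\Theta(1)}$. Our $\eta$ is small, and we do not determine the true exponent.

The closest earlier lower bounds for the second problem come from makespan minimization on unrelated machines. This is the special case in which paths run from $r$ to a machine, then to a job, then to $s$. Lenstra, Shmoys and Tardos [13] gave factor 2 for it and showed that any factor below $3/2$ is NP-hard. Azar, Panigrahi and Vardi [1] recently excluded factor $2-2^{-(\log n)^{\alpha}}$ for some $\alpha>0$, assuming the Almost-Exponential Time Hypothesis. For flows, Theorem 1.1(ii) gives a stronger conclusion from P ≠ NP alone. It also separates the two problems, since makespan with two distinct processing times admits factor $2-n^{-\varepsilon}$ for every fixed $\varepsilon>0$ [2].

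Minimum Label Path is studied in [10]. It inherits hardness $2^{\log^{1-\varepsilon}N}$ from Red-Blue Set Cover and from monotone formulas of depth three [4, 6]. We know of no earlier proof that a polynomial factor is NP-hard. For constant $q$, the gap in Theorem 1.2 follows from the hardness of hypergraph vertex cover [5].

Several of our tools are borrowed. The proof of Theorem 1.2 uses polynomial fingerprints in the style of Karp and Rabin [12], the Johnson bound argument for Reed–Solomon codes, and a pruned tree of prefixes reminiscent of Fortune's work on sparse sets [7]. Umans [17] used dispersers to get polynomial gaps for related minimization problems in which the verifier may use negations. Theorem 1.3 adapts the rounding of Shmoys and Tardos [16], and its factor $2-1/n$ parallels that of Shchepin and Vakhania [15].

## 2. PROOF OF THEOREM 1.1

In this section we assume Theorem 1.2. Both parts of Theorem 1.1 follow from one reduction.

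**LEMMA 2.1.** *Let $q\ge4$ and $1\le W\le B\le B'\le B+W-1$ be integers, and let $\rho=(B'-W+1)/B$. Given $A$, one can construct in time polynomial in $\ell,q,B$ an integer $k$ and an acyclic instance, with weights in $\{0,1,W\}$ and all batteries equal to $B$, such that:*

- *if $A$ is solvable, there is a feasible flow of value $k$ with at most $B$ units on each edge;*
- *otherwise, every flow with all energies at most $B'$ has value less than $(\rho+4/q)k$.*

The network is a sequence of rounds. Each round admits new packets along one long path per label. Packets admitted earlier must cross the round along a path of the labeled graph. Doing so lowers to $\rho B$ the number of new packets on the path of every label that they use.

Let $D$ be the labeled graph of Theorem 1.2, with $m$ labels and $M$ arcs. Fix a topological order of its nodes with $a$ first and $z$ last, and sort its arcs by their tails. Set

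$$L=2q(M+m),\qquad K=LmB,\qquad k=LB\,(m-\lfloor m/q\rfloor).$$

Note that $k\ge(1-1/q)K$. For $j=1,\dots,L$, *round $j$* consists of the following.

1. A *hub* $x_j$ for every node $x$ of $D$.
2. A *block* of $K$ *relays* for every arc $xx'$ of $D$. Each relay $v$ of the block has an edge $x_jv$ of weight 0 and a *heavy* edge $vx'_j$ of weight $W$.
3. A *wire* for every label $u$, which is a path of edges of weight 1. It begins at a new *start node*, and passes through all the relays of the arcs labeled $u$, block after block in the order of the arcs. It then passes through one more new node and ends at $z_j$.
4. An edge of weight 0 from $r$ to each start node.

We identify $z_j$ with $a_{j+1}$ for $j<L$, and let $s=z_L$.

This graph is acyclic. To get a topological order, list $r$ and all start nodes first, and then the rounds in turn. Within a round, follow each hub by the blocks of its outgoing arcs, and put the last new nodes of the wires just before $z_j$.

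**LEMMA 2.2.** *If $A$ is solvable, there is a feasible flow of value $k$ with at most $B$ units on each edge.*

PROOF. Take a connecting set $X$ of size exactly $\lfloor m/q\rfloor$, and an $az$-path $P$ with labels in $X$. In every round, send $B$ units from $r$ along each wire whose label is not in $X$. At most $K$ units arrive at $a_j$ from earlier rounds. Send them to $z_j$ through the hubs and blocks of $P$, with at most one unit through each relay.

The relays used in this way lie on wires with labels in $X$. So they send nothing else, and have energy $W\le B$. Every other node has energy 0 or $B$. The value of the flow is $LB(m-|X|)=k$. □

**LEMMA 2.3.** *If $A$ is not solvable, every flow $f$ with all energies at most $B'$ has value less than $(\rho+4/q)k$.*

PROOF. Let $I_j$ be the flow from $r$ to the start nodes of round $j$. Let $F_j$ be the flow entering $z_j$, and let $F_0=0$. By conservation $F_j=F_{j-1}+I_j$, and the value of $f$ is $F_L$. Every wire edge carries at most $B'$ units, so $I_j\le mB'$.

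Call a wire *open* if one of its relays sends flow on its heavy edge. Let $X_j$ be the set of labels of the open wires of round $j$.

*Case 1: $X_j$ is connecting.* Consider an open wire, and let $v$ be its first relay that uses its heavy edge. The nodes before $v$ forward along the wire everything that they receive. So $v$ receives at least as much flow as the start node does. It pays $W$ for one unit and at least 1 for each other unit. Hence it sends at most $B'-W+1=\rho B$ units.

Fewer than $m/q$ wires are not open, by Theorem 1.2. The start node of each receives at most $B'\le\rho B+B$ units. Therefore

$$F_j\le F_{j-1}+mB(\rho+1/q).\tag{1}$$

*Case 2: $X_j$ is not connecting.* Let $S$ be the set of nodes of $D$ reachable from $a$ by arcs with labels in $X_j$. Then $z\notin S$. Let $T$ consist of the hubs $x_j$ with $x\in S$, together with the blocks of round $j$ whose arcs have tails in $S$.

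No edge of weight 0 leaves $T$. A heavy edge that leaves $T$ belongs to an arc that leaves $S$. The label of that arc is not in $X_j$, so the edge carries no flow. At most $M$ wire edges leave $T$, since each block is consecutive on its wire. Thus at most $MB'$ units leave $T$. As $a_j\in T$ and $r,s\notin T$, we get $F_{j-1}\le MB'$. Therefore

$$F_j\le(M+m)B'<2B(M+m)\le K/q.\tag{2}$$

Apply (2) to the last round that falls under Case 2, if there is one, and (1) to all later rounds. This gives $F_L<K(\rho+2/q)$. Since $\rho\le1$ and $q\ge4$,

$$\frac{F_L}{k}<\frac{\rho+2/q}{1-1/q}=\rho+\frac{\rho+2}{q-1}\le\rho+\frac4q.\qquad\square$$

This proves Lemma 2.1. It remains to choose the parameters.

For part (i), take $q=\ell$, large enough in terms of $\beta$ and $\gamma$. Let $B=q$, $W=\lfloor\gamma q\rfloor$ and $B'=\lfloor\beta q\rfloor$. Then $W\ge1$ and $\rho<\beta-\gamma+2/q\le1$, so Lemma 2.1 applies and produces a $\gamma$-bounded instance. Energies are integers, so a $\beta$-feasible flow has all energies at most $B'$. If $A$ is not solvable, such a flow has value less than $(\beta-\gamma+6/q)k$. We have $n\le q^{C}$ for an absolute constant $C$. Hence $6/q\le q^{-1/2}\le n^{-\eta}$ whenever $q\ge36$ and $\eta\le1/(2C)$.

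For part (ii), let $W=B=\ell\ge2$, $B'=2B-2$ and $q=4B$, so that $\rho+4/q=1$. Replace each edge $e$ by $B$ internally disjoint paths of length two. In each path the first edge has weight $w(e)$, the second has weight 0, and the middle node has battery $B$.

If $A$ is solvable, Lemma 2.2 gives a feasible set of $k$ edge-disjoint paths. If not, any $k$ edge-disjoint paths give some node energy at least $2B-1=(2-1/B)B$. The new graph has $n\le B^{C'}$ nodes for an absolute constant $C'$, and $1/B<n^{-\eta}$ whenever $\eta<1/C'$. This proves Theorem 1.1.

## 3. PROOF OF THEOREM 1.2

### 3.1 From a large ratio to an extreme gap

The main step is the following statement, which controls only the ratio between the two cases.

**THEOREM 3.1.** *Given $A$ and an integer $g\ge1$, one can construct in time polynomial in $\ell$ and $g$ an integer $\kappa=O(\ell^5g^3)$ and a labeled graph, with $O(\ell^{21}g^{15})$ nodes and at most $\kappa^2$ labels, such that:*

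- *if $A$ is solvable, some connecting set has $\kappa$ labels;*
- *otherwise, every connecting set has more than $g\kappa$ labels.*

We first deduce Theorem 1.2 from it. For $g=\ell^{22}$ the graph has $N=O(\ell^{351})$ nodes, so $N\le g^{16}$ for large $\ell$. This gives the last assertion of Theorem 1.2.

For the first assertion, take $g=2q^2$ and a prime $\pi$ with $q\kappa\le\pi\le2q\kappa$. Assign distinct lines of the plane $\mathbb F_\pi^2$ to the labels. This is possible because $\kappa^2\le\pi^2$. Replace each arc by a path of $\pi$ arcs, labeled by the points of the line of its old label. The new labels are the $m=\pi^2$ points. A set $Y$ of points is connecting exactly when the old labels whose lines lie inside $Y$ form a connecting set.

If $A$ is solvable, the union of $\kappa$ lines is connecting. It has at most $\kappa\pi\le m/q$ points.

Otherwise, a connecting set $Y$ contains $\nu>2q^2\kappa\ge q\pi$ distinct lines. Let $d(y)$ be the number of these lines through the point $y$. Then $\sum d(y)=\nu\pi$. Two lines share at most one point, so $\sum d(y)^2\le\nu\pi+\nu^2$. By the Cauchy–Schwarz inequality,

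$$|Y|\ge\frac{(\nu\pi)^2}{\nu\pi+\nu^2}=m\Big(1-\frac{\pi}{\pi+\nu}\Big)>m\Big(1-\frac1q\Big).$$

It remains to prove Theorem 3.1.

### 3.2 The construction

Let $\Lambda=g\ell$, choose a prime $p$ with

$$50\Lambda^3\ell\le p\le100\Lambda^3\ell,\tag{3}$$

and let $\kappa=\ell p$. The labels are the triples in $\{1,\dots,\ell\}\times\mathbb F_p\times\mathbb F_p$. There are $\ell p^2\le\kappa^2$ of them.

For a string $\tau\in\{0,1\}^i$ with $1\le i\le\ell$, define a polynomial over $\mathbb F_p$ and a set of $p$ labels by

$$P_\tau(y)=\sum_{j=1}^i\tau_jy^j,\qquad C(\tau)=\{(i,y,P_\tau(y)):y\in\mathbb F_p\}.$$

Strings of different lengths have disjoint sets. Distinct strings of the same length have distinct polynomials of degree at most $\ell$. Hence

$$|C(\tau)\cap C(\tau')|\le\ell\quad\text{for all }\tau\ne\tau'.\tag{4}$$

For $\sigma\in\{0,1\}^\ell$, define also

$$Q_\sigma(y)=\sum_{j=1}^\ell\big((A\sigma)_j-1\big)y^j.$$

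Its coefficients lie between $-1$ and $\ell-1$, and $p>\ell$. So $Q_\sigma$ is the zero polynomial over $\mathbb F_p$ exactly when $A\sigma=\mathbf 1$.

The graph has one *stage* for each ordered pair $(y,y')\in\mathbb F_p^2$. A path through the stage reads a string $\sigma$ bit by bit. It computes $P_\sigma(y)$, $P_\sigma(y')$ and $Q_\sigma(y)$, and pays for the two fingerprints of every prefix.

Formally, the stage has an *entry* $(0,0,0,0)$, and nodes $(i,u,u',t)$ for $1\le i\le\ell$ and $u,u',t\in\mathbb F_p$. For each $1\le i\le\ell$, each node $(i-1,u,u',t)$ and each bit $\xi$, add a path of two arcs from that node, through a new middle node, to

$$\Big(i,\ \ u+\xi y^i,\ \ u'+\xi(y')^i,\ \ t+\xi\sum_{j=1}^{\ell}A_{ji}y^j\Big).$$

The two arcs have labels $(i,y,u+\xi y^i)$ and $(i,y',u'+\xi(y')^i)$. Merge all the nodes $(\ell,u,u',t)$ with $t=\sum_{j=1}^\ell y^j$ into a single *exit*.

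Finally, put the stages in series, identifying each exit with the next entry. Let $a$ be the first entry and $z$ the last exit. The graph has $O(\ell p^5)=O(\ell^{21}g^{15})$ nodes.

For a set $X$ of labels and a nonempty string $\tau$, let

$$R(\tau)=\{y\in\mathbb F_p:\ (|\tau|,y,P_\tau(y))\in X\}.$$

Then $|R(\tau)|=|C(\tau)\cap X|$.

**LEMMA 3.2.** *A set $X$ is connecting if and only if, for every pair $(y,y')$, there is $\sigma\in\{0,1\}^\ell$ such that $Q_\sigma(y)=0$ and $y,y'\in R(\tau)$ for all nonempty prefixes $\tau$ of $\sigma$.*

PROOF. An $az$-path must cross every stage. In stage $(y,y')$, the paths from the entry to level $\ell$ correspond to the strings $\sigma$. The path of $\sigma$ ends with $t=\sum_j(A\sigma)_jy^j$, so it reaches the exit exactly when $Q_\sigma(y)=0$. Its labels are $(|\tau|,y,P_\tau(y))$ and $(|\tau|,y',P_\tau(y'))$, over the nonempty prefixes $\tau$ of $\sigma$. □

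### 3.3 Proof of Theorem 3.1

If $A\sigma=\mathbf 1$, let $X$ be the union of the sets $C(\tau)$ over the nonempty prefixes $\tau$ of $\sigma$. Then $|X|=\ell p=\kappa$, and $X$ is connecting by Lemma 3.2.

Now suppose that $A$ is not solvable and that $|X|\le g\kappa=\Lambda p$. We find a stage that cannot be crossed. There are $2^\ell$ strings to rule out, but it will be enough to handle $O(\Lambda^2)$ prefixes.

**DEFINITION 3.1.** Consider nonempty strings of length at most $\ell$. A string $\tau$ is *popular* if $|R(\tau)|\ge p/(5\Lambda)$. It is a *border string* if it is not popular, and deleting its last bit gives a popular string or the empty string.

**LEMMA 3.3.** *There are fewer than $10\Lambda^2$ popular strings, and at most $20\Lambda^2$ border strings.*

PROOF. Suppose that there are $J=10\Lambda^2$ popular strings. By inclusion–exclusion, (4) and (3),

$$|X|\ \ge\ J\cdot\frac{p}{5\Lambda}-\binom J2\ell\ >\ 2\Lambda p-50\Lambda^4\ell\ \ge\ \Lambda p.$$

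This is a contradiction. So at most $10\Lambda^2$ strings are popular or empty, and each has at most two extensions by one bit. □

The next step is the reason for using two fingerprints in each stage. A border string may survive a fraction of order $1/\Lambda$ of the points, which is too much for a union bound. It survives only the square of that fraction of the pairs.

**LEMMA 3.4.** *There is a pair $(y,y')$ such that:*

*(a) no border string $\tau$ has both $y$ and $y'$ in $R(\tau)$;*

*(b) $Q_\sigma(y)\ne0$ for every popular string $\sigma$ of length $\ell$.*

PROOF. A border string is not popular, so it violates (a) for fewer than $p^2/(25\Lambda^2)$ pairs. By Lemma 3.3, at most $\frac45p^2$ pairs violate (a).

Since $A$ is not solvable, every $Q_\sigma$ is nonzero and has at most $\ell$ roots. By Lemma 3.3 and (3), fewer than $10\Lambda^2\ell p\le\frac15p^2$ pairs violate (b). So some pair violates neither. □

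Take this pair. Suppose that $X$ is connecting, and let $\sigma$ be the string given by Lemma 3.2. By (a), no prefix of $\sigma$ is a border string. If $\sigma$ were not popular, its shortest nonempty prefix that is not popular would be a border string. So $\sigma$ is popular. But $Q_\sigma(y)=0$, which contradicts (b).

This proves Theorem 3.1, and with it Theorem 1.2.

## 4. PROOF OF THEOREM 1.3

Let $x\ge0$ be a vector on $E$, and let $0\le\theta<1$. We build a capacitated graph $G^*$.

For each node $v$, sort its outgoing edges $e_1,\dots,e_d$ by nonincreasing weight, and let $X_i=x(e_1)+\dots+x(e_i)$. Add new nodes $v_1,\dots,v_d$ and a path $v,v_d,v_{d-1},\dots,v_1$ of cost 0. Let $p_i$ be the edge of this path that enters $v_i$, and move the tail of $e_i$ to $v_i$. Give $p_i$ capacity $\lceil X_i-\theta\rceil$, and give $e_i$ capacity $\lceil x(e_i)\rceil$.

Extend $x$ to a vector $x^*$ on $G^*$ by setting $x^*(p_i)=X_i$. If $\theta=0$, then $x^*$ respects the capacities.

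**LEMMA 4.1.** *Let $y\ge0$ respect the capacities, and suppose that $y(\delta(u))\le y(\delta^{in}(u))$ at every new node $u$. Then for every $v\in V$ with $d\ge1$,*

$$\sum_iy(e_i)w(e_i)\le\sum_ix(e_i)w(e_i)+(1-\theta)w(e_1).$$

PROOF. By induction on $i$, we have $y(e_1)+\dots+y(e_i)\le y(p_i)\le X_i+1-\theta$. Multiply by $w(e_i)-w(e_{i+1})\ge0$, where $w(e_{d+1})=0$, and sum over $i$. □

For part (i), compute a maximum feasible fractional flow by linear programming. Let $x$ be this flow multiplied by $\beta-\gamma$, and let $\theta=0$. Then $x^*$ is a fractional flow in $G^*$ of value at least $(\beta-\gamma)\,\mathrm{opt}$. The capacities are integers, so a maximum integral flow in $G^*$ has at least this value. Its restriction to $E$ is a flow in $G$. By Lemma 4.1, the energy of each node $v$ is at most $(\beta-\gamma)b(v)+\gamma b(v)=\beta b(v)$.

For part (ii) we use two known facts about a ring function and integral capacities. First, the nonnegative covers that respect the capacities form an integral polytope, by Frank's theorem on covering intersecting supermodular functions [8]. Second, one can test whether a vector is a cover, and minimize a linear function over this polytope or over $P_h$, in polynomial time [9].

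Let $x$ be an optimal point of $P_h$. Define a ring function on $G^*$ by $h^*(S)=h(S\cap V)$.

**LEMMA 4.2.** *The vector $x^*$ covers $h^*$. If $\theta\le1/n$, so does the vector of capacities.*

PROOF. Fix a set $S$ that contains $s$, and a node $v\in V\setminus S$. Let $i$ be the largest index with $v_i\in S$, or 0 if there is none. Consider the edge $p_i$ (if $i\ge1$), together with the edges $e_j$ with $j>i$ whose heads are in $S$. All these edges enter $S$. Their total $x^*$-value is at least the $x$-value of the edges of $G$ from $v$ to $S\cap V$. Their total capacity is at least their $x^*$-value minus $\theta$.

Sum over the at most $n-1$ such nodes $v$. We get $x^*(\delta^{in}(S))\ge h^*(S)$. Also, the capacity entering $S$ is an integer greater than $h^*(S)-1$. □

**LEMMA 4.3.** *A minimal nonnegative integral cover $y$ of $h^*$ satisfies $y(\delta(u))\le y(\delta^{in}(u))$ at every new node $u$.*

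PROOF. Call a set $S$ containing $s$ *tight* if $y(\delta^{in}(S))=h^*(S)$. The function $y(\delta^{in}(S))-h^*(S)$ is nonnegative and submodular, so a union of tight sets is tight.

Assume that $y(\delta(u))>0$. By minimality, each edge $e\in\delta(u)$ with $y(e)>0$ enters a tight set. The union $S$ of these sets is tight, avoids $u$, and contains the heads of all these edges. Hence

$$h^*(S)=h^*(S\cup\{u\})\le y(\delta^{in}(S\cup\{u\}))\le h^*(S)-y(\delta(u))+y(\delta^{in}(u)).\qquad\square$$

The two algorithms of part (ii) differ only in their first step.

1. For the first guarantee, set $\theta=0$ and let $y$ be a cheapest integral cover of $h^*$ that respects the capacities. By Lemma 4.2 and integrality, it costs at most $\tau^*$. For the second guarantee, set $\theta=1/n$ and let $y$ be the vector of capacities.
2. Decrease coordinates of $y$ by 1 for as long as it remains a nonnegative cover. Every capacity is at most $|E|$, so this takes polynomial time.
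3. Return the subgraph $H$ of $G$ formed by the edges $e\in E$ with $y(e)=1$.

Take any $S\subseteq V$ that contains $s$, and add to it the new nodes of all its members. The edges of $G^*$ entering the enlarged set are exactly the edges of $E$ entering $S$. So $H$ covers $h$. By Lemmas 4.1 and 4.3, the energy of each node $v$ in $H$ is at most $b(v)+(1-\theta)b(v)$. This proves Theorem 1.3.
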